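\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Closed-Loop Equilibria of Online Influence Maximization Games With Public and Private Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We study $m$ budget-constrained influencers who compete over $K$ campaigns in the model of Bastopcu, Etesami, and Ba\c{s}ar. Opinions are drawn i.i.d.\ from a known distribution with finite support, investments in each individual are capped, and we assume that past investments are observed. We ask when online policies can form an approximate equilibrium once the rivals' reactions to a deviation are taken into account. Suppose that $p$ budgets are private, and that the policies must be in equilibrium for all their values. For every $m$ and $p$, we determine what can be guaranteed on all instances as $K$ grows. For $m=2$, one algorithm that never uses the rival's budget is subgame perfect up to $\mathcal{O}(1/\sqrt K)$ and attains the offline equilibrium utilities in the limit. For $m\geq3$, a Nash equilibrium with vanishing error can be guaranteed if and only if $p\leq1$. It can be required to attain the offline utilities, or alternatively to be subgame perfect, if and only if $p=0$. The two requirements cannot be guaranteed together, even with full information: there are instances in which every subgame-perfect equilibrium gives an influencer at least nearly twice the net gain that the offline game predicts. The two nonexistence thresholds are proved with binding caps. Without them, the separations from the offline game still hold, and nonexistence holds with four influencers and three private budgets.
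\end{abstract}

\section{Introduction}

Parties and firms that advertise on social platforms spread a fixed budget over many campaigns. They must decide how much to spend today before they see tomorrow's audience. Bastopcu, Etesami, and Ba\c{s}ar \cite{BEB} model this as a dynamic game and propose online policies based on dual mirror descent. Their benchmark is the Nash equilibrium of the \textit{offline} game, in which all audiences are known in advance. For two influencers, they show that the online utilities approach the offline ones. For more influencers, they obtain an $\epsilon$-Nash equilibrium under a full information structure in which all budgets are known. They also propose a policy for private budgets, which performs similarly in simulations.

Two questions remain. First, the $\epsilon$-Nash inequality in \cite{BEB} keeps the rivals' investment sequences fixed when an influencer deviates, whereas online policies react to what they observe. Is the offline equilibrium really the long-run outcome of the closed-loop game? Second, is the additional information for more than two influencers necessary, or could a better algorithm do without it?

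In this work, we answer the first question, and we answer the second for information about budgets. With three or more influencers, the offline equilibrium can be separated from \textit{every} subgame-perfect equilibrium, and private budgets can rule out \textit{every} online algorithm. Both facts have the same cause. An influencer that competes for an attractive individual pushes a rival toward its own followers. It then pays to look broke, by hiding the budget until the last campaigns, or to be broke, by spending it in the first ones.

\subsection{Related Works}

The investment rule used here, combined with DeGroot dynamics \cite{degroot}, appears in the duopoly games of \cite{varma18,varma19}. Reference \cite{etesami} computes open-loop equilibria of a multistage version with persistent opinions and leaves feedback equilibria open. For dynamic Blotto games in which players start with no share of any prize, proportional spending is subgame perfect for any number of players \cite{anbarci}. Our results show that initial opinions change this picture. It is classical that open-loop and feedback equilibria can differ \cite{basar}, and that a player can gain from a visible commitment \cite{FT,chandan}. Our separation holds for all randomized, history-dependent, approximately perfect equilibria and does not vanish with the horizon.

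Pacing by dual variables is studied in \cite{BG,BLM}. In repeated auctions, it is an approximate equilibrium under a large-market assumption \cite{BG}. When all wins are equally valuable, a simple rule secures a budget-proportional share against arbitrary rivals \cite{FKKMT}. In two-player budgeted games, a learner can hold an optimizing opponent to a Stackelberg value \cite{FST1,FST2}. These works establish guarantees for specific algorithms. We determine when any profile of algorithms can be in equilibrium.

Requiring learning algorithms to be in equilibrium for all values of the unknown parameters is the viewpoint of \cite{BT} and of belief-free equilibrium \cite{HL}. The closest precedent for our threshold $p\leq1$ is in two-player repeated games where players know their own payoffs. There, equilibria exist with one privately informed player \cite{shalev} and may fail to exist with two \cite{koren}. We borrow from that literature the idea of giving the informed player its best individually rational outcome, and from \cite{radner} the use of finite-horizon trigger strategies. Those results do not cover our game, where utilities are commonly known and the private parameter is a stock that is depleted during play.

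\subsection{Contributions and Organization}

Our main result is the classification in Theorem~\ref{thm:main}, stated in Section~\ref{sec:model}. It is proved as follows.
\begin{itemize}
\item In Section~\ref{sec:single}, we give an online algorithm with which an influencer, or a team, secures its max-min utility without knowing the rivals' budgets.
\item In Section~\ref{sec:offline}, we identify the limit of the offline equilibrium utilities.
\item In Section~\ref{sec:online}, we construct the equilibria in all the positive cases. For any $p\geq1$, we also construct policies under which a deviation raises an influencer's utility by at most a factor $p$, up to a vanishing term.
\item In Section~\ref{sec:imposs}, we prove the negative cases on a single family of instances. These are worst-case statements. The instances are very large and the error bounds are small, but neither depends on $K$.
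\item In Section~\ref{sec:num}, we exhibit the separation from the offline game with only 22 individuals.
\end{itemize}

\section{System Model and Problem Formulation}\label{sec:model}

There are $n$ individuals, $m$ influencers, and $K$ campaigns. At campaign $k$, an opinion matrix $x(k)\in[0,1]^{n\times m}$ with unit row sums and a duration $T_k$ are drawn and shown to everyone. The influencers then move simultaneously, and influencer $j$ invests $b_{ij}(k)\in[0,\bar b_j]$ in individual $i$, where $\bar b_j>0$ is its \textit{cap}. The investments shift the opinions, which then follow $\dot x=-Lx$ for a time $T_k$, where $L$ is the weighted Laplacian of the network. The vector $\rho(k)=\mathbf 1^\top e^{-LT_k}$ has positive entries that sum to $n$. As in \cite{BEB}, the utility of influencer $j$ from a campaign with realization $\omega=(x,\rho)$ is
\begin{align}\label{eq:u}
u_j(\omega,b)=\sum_{i=1}^n\rho_i\,\frac{x_{ij}+b_{ij}}{1+\sum_{\ell=1}^m b_{i\ell}}.
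\end{align}
Thus $\sum_j u_j=n$. The realizations $\omega_k$ are i.i.d., with a commonly known distribution whose support $\Omega$ is finite.

We write $|\cdot|$ for the $\ell_1$-norm and set $\bar a_j=n\bar b_j$. Influencer $j$ has a budget \textit{rate} $\alpha_j\in[0,\bar a_j]$ and must satisfy $\sum_k|b_j(k)|\leq\alpha_jK$. A \textit{history} lists the realizations and all investments of the completed campaigns. A \textit{strategy} maps a history and the current realization to an affordable, possibly random, investment.

An \textit{instance} consists of the network, the distribution, the caps, a set of $p$ \textit{private} influencers, and the rates of the other, \textit{public}, influencers. The rate of a private influencer $j$ can be any number in $[0,\bar a_j]$ and is known only to $j$. We denote the set of possible rate vectors by $\mathcal A$. A \textit{protocol} specifies, for every $K$, a strategy for each influencer that depends only on the instance and on that influencer's own rate. We let $U_j(\alpha)$ be the expected total utility of $j$ under the protocol, divided by $K$.

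\begin{definition}
The \textit{Nash error} of a protocol is the supremum, over $\alpha\in\mathcal A$, influencers $j$, and strategies of $j$, of the increase in $U_j(\alpha)$ when $j$ alone changes its strategy. The \textit{perfect error} is the same supremum, taken also over all histories that are affordable under $\alpha$. Here, the increase is that of the conditional expected utility from the remaining campaigns, again divided by $K$.
\end{definition}

When $p=0$, a subgame-perfect equilibrium has perfect error zero. In the \textit{offline game}, all rates and realizations are known, and each influencer chooses its whole investment sequence at the outset. A protocol \textit{tracks the offline game} if, for all $\alpha\in\mathcal A$ and all $j$, the difference between $U_j(\alpha)$ and the expected offline equilibrium utility of $j$ per campaign tends to zero as $K\to\infty$.

We call a guarantee \textit{attainable} for $(m,p)$ if every instance with these parameters admits a protocol that provides it.

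\begin{theorem}\label{thm:main}
For $m\geq2$ and $0\leq p\leq m$, each guarantee below is attainable exactly in the cases shown.
\begin{center}\upshape
\begin{tabular}{l|c|c}
Guarantee as $K\to\infty$ & $m=2$ & $m\geq3$\\ \hline
(a) Nash error tends to $0$ & every $p$ & $p\leq1$\\
(b) Nash error tends to $0$, and the offline game is tracked & every $p$ & $p=0$\\
(c) Perfect error tends to $0$ & every $p$ & $p=0$\\
(d) Perfect error tends to $0$, and the offline game is tracked & every $p$ & no $p$
\end{tabular}
\end{center}
In every attainable case, the Nash or perfect error can be made $\mathcal O(1/\sqrt K)$.
\end{theorem}

Throughout, $C$ denotes constants that depend only on $n$, $m$, and the caps. All selections, such as those of maximizers and saddle points, are taken to be Borel measurable.

\section{Secure Investment Strategy for a Single Influencer or a Team}\label{sec:single}

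In this section, a team $S\subseteq[m]$, possibly a single influencer, faces arbitrary behavior by the remaining influencers $-S$. Its utility is $u_S=\sum_{j\in S}u_j$.

\subsection{The Security Level}

A \textit{stationary policy} of influencer $\ell$ is a map $\beta_\ell:\Omega\to[0,\bar b_\ell]^n$. It is feasible at rate $\alpha_\ell$ if $\E|\beta_\ell(\omega)|\leq\alpha_\ell$. For $\alpha\in\mathbb R_+^m$, we define
\begin{align}
V_S(\alpha)=\max_{\beta_S}\min_{\beta_{-S}}\E\, u_S(\omega,\beta(\omega)),\qquad v_j=V_{\{j\}},
\end{align}
where all policies are feasible. We also set $\bar v_j(t,R)=t\,v_j(R/t)$ for $t>0$, and $\bar v_j(0,R)=0$.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item $u_S$ is nondecreasing and concave in $b_S$, nonincreasing and convex in $b_{-S}$, and $n$-Lipschitz in the $\ell_1$-norm.
\item $V_S+V_{-S}=n$. The function $V_S$ is $n$-Lipschitz, nondecreasing in $\alpha_S$, and nonincreasing and convex in $\alpha_{-S}$. It depends on $\alpha_\ell$ only through $\min\{\alpha_\ell,\bar a_\ell\}$.
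\item $\bar v_j$ is positively homogeneous and $C$-Lipschitz on $\mathbb R_+^{1+m}$.
\end{enumerate}
\end{lemma}
\begin{Proof}
Suppose that $S$ has initial share $x$ of an individual, and that $S$ and $-S$ invest totals $y$ and $z$ in it. The new share is $\frac{x+y}{1+y+z}=1-\frac{1-x+z}{1+y+z}$. Together with $\rho_i\leq n$, this gives 1).

The identity in 2) is the minimax theorem for continuous concave-convex functions on compact convex sets. A policy that is feasible at rate $a$ can be scaled to be feasible at rate $a'<a$, moving it by at most $a-a'$ in expected $\ell_1$-norm. This gives the Lipschitz bound. For fixed $\beta_S$, the inner minimum is the value of a convex program with right-hand side $\alpha_{-S}$, so it is convex in $\alpha_{-S}$, and so is the maximum over $\beta_S$. The other claims in 2) are immediate.

For 3), almost everywhere we have $|\partial\bar v_j/\partial R_\ell|\leq n$ and $\partial\bar v_j/\partial t=v_j(\alpha)-\sum_\ell\alpha_\ell\,\partial_\ell v_j(\alpha)$ with $\alpha=R/t$. The latter is bounded because $\partial_\ell v_j=0$ when $\alpha_\ell>\bar a_\ell$. Finally, $\bar v_j$ is continuous at $t=0$.
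\end{Proof}

\subsection{The Online Algorithm}

We first describe how proposed investments $z_1,\dots,z_H\in[0,\bar b_\ell]^n$ are \textit{paced} at a rate $r\leq\bar a_\ell$. Let
\begin{align}\label{eq:pace}
e_0=0,\qquad e_k=\max\{e_{k-1}+|z_k|,\,kr\},\qquad c_k=\min\{e_k,\,Hr\}.
\end{align}
In step $k$, the influencer invests a vector of size $c_k-c_{k-1}$, obtained from $z_k$ by only raising or only lowering coordinates according to a fixed convention. This is possible since $0\leq c_k-c_{k-1}\leq\max\{|z_k|,r\}\leq\bar a_\ell$. The total spending is exactly $Hr$.

\begin{lemma}\label{lem:pace}
Suppose that $\sum_{k\in I}(|z_k|-r)\leq D$ for every interval $I$, where $D\geq0$. Then $kr\leq c_k\leq kr+D$ for all $k$, and coordinates are lowered by at most $D$ in total. If also $\sum_{k\leq t}(r-|z_k|)\leq D$ for all $t$, then they are raised by at most $D$ in total.
\end{lemma}
\begin{Proof}
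Unrolling \eqref{eq:pace} gives $e_k-kr=\max_{0\leq t\leq k}\sum_{t<k'\leq k}(|z_{k'}|-r)\in[0,D]$, which bounds $c_k$. The increment of $e_k$ is at least $|z_k|$ and at least the increment of $c_k$. Hence, the total lowering is at most $e_H-c_H\leq D$. The total raising is at most $e_H-\sum_k|z_k|=\max_t\sum_{k\leq t}(r-|z_k|)$.
\end{Proof}

Algorithm~\ref{alg} updates the team's own dual variables in the usual way \cite{BLM,BEB}. It also keeps a dual variable for each rival and uses it to predict that rival's investment. The rival's observed spending takes the place of its unknown rate.

\begin{algorithm}[t]
\caption{Dual Descent for a Team $S$ Facing Unknown Budgets}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} number $H_0\leq K$ of campaigns left, and remaining budgets $R^0_\ell$ for $\ell\in S$
\State \textbf{Initialize:} $\eta=1/\sqrt K$, $\theta=0\in\mathbb R^m$, and $r_\ell=\min\{\bar a_\ell,R^0_\ell/H_0\}$ for $\ell\in S$
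\For{each remaining campaign $k$}
\State \textbf{Compute} a saddle point $\tilde b(k)$, with $S$ maximizing and $-S$ minimizing within the caps, of
\[\mathcal L_k(b)=u_S(\omega_k,b)-\sum_{\ell\in S}\theta_\ell(k)|b_\ell|+\sum_{\ell\notin S}\theta_\ell(k)|b_\ell|\]
\State \textbf{Invest} $\tilde b_\ell(k)$, paced at rate $r_\ell$ over the $H_0$ campaigns, for each $\ell\in S$
\State \textbf{Set} $\Delta_\ell(k)=|\tilde b_\ell(k)|-r_\ell$ for $\ell\in S$, and $\Delta_\ell(k)=|\tilde b_\ell(k)|-|b_\ell(k)|$ for $\ell\notin S$
\State \textbf{Update} $\theta_\ell(k+1)=\max\{0,\theta_\ell(k)+\eta\Delta_\ell(k)\}$ for all $\ell$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:secure}
Consider any history at which $S$ has followed Algorithm~\ref{alg} since initializing it. Let $H\geq1$ campaigns remain, and let $R\in\mathbb R^m_+$ be the remaining budgets. Whatever the other influencers do, the conditional expected utility of $S$ from the remaining campaigns is at least $HV_S(R/H)-C\sqrt K$.
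\end{theorem}
\begin{Proof}
Saddle points exist by Lemma~\ref{lem:basic}. If $\theta_\ell(k)>n$, then $\tilde b_\ell(k)=0$ by the Lipschitz bound, so $\Delta_\ell(k)\leq0$. Therefore $\theta_\ell(k)\leq n+\eta\bar a_\ell$ at all times. The update implies $\theta_\ell(k+1)\geq\theta_\ell(k)+\eta\Delta_\ell(k)$ and $\theta_\ell(k+1)^2\leq(\theta_\ell(k)+\eta\Delta_\ell(k))^2$. Summing over an interval $I$ and using $|\Delta_\ell(k)|\leq\bar a_\ell$, we obtain
\begin{align}\label{eq:dual}
\sum_{k\in I}\Delta_\ell(k)\leq C\sqrt K,\qquad\sum_{k\in I}\theta_\ell(k)\Delta_\ell(k)\geq-C\sqrt K.
\end{align}

Let $\alpha'_\ell=r_\ell$ for $\ell\in S$ and $\alpha'_\ell=R_\ell/H$ otherwise. A team member never falls behind its rate, so $r_\ell\geq\min\{\bar a_\ell,R_\ell/H\}$. Hence $V_S(\alpha')\geq V_S(R/H)$. Let $\beta_S$ attain $V_S(\alpha')$. The saddle point property gives $\mathcal L_k(\tilde b_S(k),b_{-S}(k))\geq\mathcal L_k(\beta_S(\omega_k),\tilde b_{-S}(k))$, that is,
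\begin{align}\label{eq:saddle}
u_S(\omega_k,\tilde b_S(k),b_{-S}(k))\geq{}&u_S(\omega_k,\beta_S(\omega_k),\tilde b_{-S}(k))+\sum_{\ell=1}^m\theta_\ell(k)\Delta_\ell(k)\nonumber\\
&+\sum_{\ell\in S}\theta_\ell(k)\big(r_\ell-|\beta_\ell(\omega_k)|\big).
\end{align}
We sum over the remaining campaigns and take conditional expectations. The last term has nonnegative expectation because $\theta(k)$ is independent of $\omega_k$. The middle term is bounded below by \eqref{eq:dual}.

For the first term, define $\hat\beta_\ell(\omega)=\frac1H\sum_k\E[\tilde b_\ell(k)\mid\omega_k=\omega]$ for $\ell\notin S$. By \eqref{eq:dual} and the rival's budget constraint, $\E|\hat\beta_\ell(\omega)|\leq(R_\ell+C\sqrt K)/H$. Jensen's inequality, followed by scaling each $\hat\beta_\ell$ down to rate $\alpha'_\ell$, gives
\[
\E\sum_k u_S(\omega_k,\beta_S(\omega_k),\tilde b_{-S}(k))\geq H\,\E\,u_S(\omega,\beta_S(\omega),\hat\beta_{-S}(\omega))\geq HV_S(\alpha')-C\sqrt K.
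\]
It remains to replace $\tilde b_S(k)$ on the left of \eqref{eq:saddle} by the paced investments. Raising coordinates does not decrease $u_S$. By \eqref{eq:dual} and Lemma~\ref{lem:pace}, lowering them costs at most $C\sqrt K$ in total.
\end{Proof}

\section{Equilibrium Utilities of the Offline Multiplayer Game}\label{sec:offline}

In the \textit{stationary game} at $\alpha$, each influencer chooses a feasible stationary policy and receives $\E\,u_j(\omega,\beta(\omega))$. Uniqueness of the offline equilibrium is due to \cite{BEB}. We include a short argument for the utilities that also covers zero budgets.

\begin{lemma}\label{lem:offline}
Let $\alpha_j\leq\bar a_j$ for all $j$. The stationary game has an equilibrium with $\E|\beta_j(\omega)|=\alpha_j$ for all $j$. All its equilibria give the same utilities $w_j(\alpha)\geq v_j(\alpha)$. The offline equilibrium utilities are also unique, and their expectations, divided by $K$, converge to $w(\alpha)$.
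\end{lemma}
\begin{Proof}
A game with compact convex strategy sets and continuous utilities that are concave in the player's own strategy has an equilibrium \cite[Theorem~1]{rosen}. We apply this with the constraints $\E|\beta_j(\omega)|=\alpha_j$. Since $u_j$ is nondecreasing in $b_j$, the result is an equilibrium of the stationary game. A best response earns at least $v_j(\alpha)$.

Adding the first-order conditions of two equilibria $\beta$ and $\beta'$ gives
\[
\E\sum_j\big\langle\nabla_{b_j}u_j(\omega,\beta)-\nabla_{b_j}u_j(\omega,\beta'),\,\beta_j-\beta_j'\big\rangle\geq0.
\]
Fix $\omega$ and $i$. Let $\Gamma,\Gamma'$ be the denominators in \eqref{eq:u}, and let $y,y'$ be the vectors of shares after the investments. The contribution of this individual is $\rho_i$ times
\begin{align*}
\sum_j\Big(\frac{1-y_j}{\Gamma}-\frac{1-y_j'}{\Gamma'}\Big)(y_j\Gamma-y_j'\Gamma')
&=2-\|y\|_2^2-\|y'\|_2^2-\Big(\frac{\Gamma}{\Gamma'}+\frac{\Gamma'}{\Gamma}\Big)(1-\langle y,y'\rangle)\\
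&\leq-\|y-y'\|_2^2.
\end{align*}
Hence $y=y'$ for all $\omega$ and $i$, and the utilities agree.

The offline game is a stationary game with the uniform distribution on the $K$ campaigns, so its utilities are unique too. By concavity, an equilibrium of the stationary game under the empirical distribution is an offline equilibrium. The empirical distribution converges almost surely to the true one. Every limit point of the corresponding equilibria is an equilibrium under the true distribution, because each feasible deviation is a limit of scaled feasible deviations. Bounded convergence completes the proof.
\end{Proof}

Thus, a protocol tracks the offline game if and only if $U(\alpha)\to w(\alpha)$ for all $\alpha\in\mathcal A$.

\section{Equilibrium Strategies for the Online Multiplayer Game}\label{sec:online}

\subsection{Two Influencers}

\begin{theorem}\label{thm:two}
Let $m=2$. Suppose that each influencer $j$ runs Algorithm~\ref{alg} with $S=\{j\}$, and restarts it with its remaining money after any campaign in which it departed from it. This protocol has perfect error at most $C/\sqrt K$, and $|U_j(\alpha)-w_j(\alpha)|\leq C/\sqrt K$.
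\end{theorem}
\begin{Proof}
Theorem~\ref{thm:secure} applies to both influencers at every history. By following the protocol, $j$ obtains at least $Hv_j(R/H)-C\sqrt K$. Since $v_1+v_2=n$, its rival's guarantee holds it to at most $Hv_j(R/H)+C\sqrt K$ under any strategy. This bounds the error. Moreover, $w_j=v_j$, because $w_j\geq v_j$ and both pairs sum to $n$.
\end{Proof}

This protocol uses neither the rival's budget nor the distribution of the realizations.

\subsection{Any Number of Influencers}

A \textit{plan} is a probability distribution on finitely many profiles of stationary policies. It has a vector $s$ of expected spending and a vector $f$ of expected utilities per campaign. The set $\mathcal Q$ of these pairs $(s,f)$ is the convex hull of a compact subset of $\mathbb R^{2m}$. It is therefore compact, and by Carath\'eodory's theorem each pair needs at most $2m+1$ profiles.

A \textit{rule} measurably assigns to each $\alpha\in\mathcal A$ a pair $(s(\alpha),f(\alpha))\in\mathcal Q$ with $s(\alpha)\leq\alpha$. An influencer may misreport its rate, comply for a fraction $t$ of the campaigns, and then face all its rivals with the money that is left. Accordingly, we define
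\begin{align}\label{eq:W}
W_j(\alpha)=\sup\ \Big\{t f_j(\alpha')+\bar v_j\big(1-t,\ \alpha-t\,s(\alpha')\big)\Big\},
\end{align}
where the supremum is over $\alpha'\in\mathcal A$ with $\alpha'_{-j}=\alpha_{-j}$, and over $t\in[0,1]$ with $t\,s_j(\alpha')\leq\alpha_j$.

\begin{lemma}\label{lem:impl}
For every rule, there is a protocol such that, for all $\alpha\in\mathcal A$ and all $j$, we have $|U_j(\alpha)-f_j(\alpha)|\leq C/\sqrt K$, and no unilateral deviation gives $j$ more than $W_j(\alpha)+C/\sqrt K$ per campaign.
\end{lemma}
\begin{Proof}
In campaign 1, each private influencer spends exactly its rate, and the public ones spend nothing. The amounts spent by the private influencers are read as reports and define a vector $\alpha'\in\mathcal A$. Let $(s,f)=(s(\alpha'),f(\alpha'))$, and fix a plan for this pair with at most $2m+1$ profiles.

Each of the campaigns $2,\dots,K$ uses the profile whose count lags furthest behind its share, with the current campaign included in the share. The lags then stay above $-1$ and sum to zero, so each count stays within $2m$ of its share. Influencer $\ell$ takes the investments proposed by these profiles and paces them at rate $s_\ell$. These prescriptions are publicly computable, and they are affordable for a truthful influencer. If a single influencer $j$ is the first to depart from them, the others run Algorithm~\ref{alg} with $S=[m]\setminus\{j\}$ from the next campaign on. In all other cases, play is arbitrary.

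Suppose that everyone except possibly $j$ follows the protocol, and condition on campaign 1. Let $\Xi$ be the largest absolute difference, over all $\ell$ and $k\leq K-1$, between the total size of $\ell$'s first $k$ proposals and $ks_\ell$, or between $\ell$'s total utility under the first $k$ proposed profiles and $kf_\ell$. The summands are independent and bounded, and the sums of their means are within $C$ of $ks_\ell$ and $kf_\ell$. Doob's $L^2$ inequality gives $\E\,\Xi\leq C\sqrt K$. Lemma~\ref{lem:pace} applies with $D=2\Xi$, so pacing changes total utilities by at most $C\Xi$. This proves the first claim.

Now let $\tau\leq K-1$ be the number of campaigns after the first in which $j$ complies before it first departs, and set $t=\tau/K$. Compliance has cost $j$ at least $\tau s_j$, so $ts_j\leq\alpha_j$. Up to and including the departure, or up to the end if there is none, $j$ earns at most $\tau f_j+C(\Xi+1)$. At that point, the number $H$ of remaining campaigns is within $2$ of $K-\tau$, and the vector $R$ of remaining budgets is within $C(\Xi+1)$ of $\alpha K-\tau s$. By Theorem~\ref{thm:secure} and Lemma~\ref{lem:basic}, the conditional expected utility of $j$ from then on is at most
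\[
\bar v_j(H,R)+C\sqrt K\leq K\,\bar v_j(1-t,\alpha-ts)+C(\Xi+\sqrt K).
\]
Adding the two parts and taking expectations proves the second claim.
\end{Proof}

\begin{theorem}\label{thm:exist}
The following statements hold for every instance.
\begin{enumerate}
\item If $p=0$, there is a protocol that tracks the offline game and has Nash error at most $C/\sqrt K$.
\item If $p\geq1$, there is a protocol under which a deviating influencer $j$ obtains at most $U_j(\alpha)+C/\sqrt K$ per campaign if it is public, and at most $pU_j(\alpha)+C/\sqrt K$ if it is private. For $p=1$, its Nash error is thus at most $C/\sqrt K$.
\item If $p=0$, there is a protocol with perfect error at most $C/K$.
\end{enumerate}
\end{theorem}
\begin{Proof}
1) We use the rule $(\alpha,w(\alpha))$ from Lemma~\ref{lem:offline}. The expression in \eqref{eq:W} equals $tw_j(\alpha)+(1-t)v_j(\alpha)\leq w_j(\alpha)$, and Lemma~\ref{lem:impl} applies.

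2) Let $\mathcal C$ be the set of $(s,f)\in\mathcal Q$ with $s_\ell=\alpha_\ell$ and $f_\ell\geq v_\ell(s)$ for every public $\ell$. This set is compact. It is convex because $v_\ell$ is convex in the rivals' rates. For a private influencer $j$, define
\[
M_j(\alpha)=\max\{f_j:(s,f)\in\mathcal C,\ s\leq\alpha\},
\]
where the private rates may be any nonnegative numbers. This function is concave and nondecreasing in the private rates. The equilibrium of Lemma~\ref{lem:offline} at the rates $\min\{\alpha_\ell,\bar a_\ell\}$ is feasible here, so $M_j\geq v_j$.

Our rule takes one maximizer for each private influencer and averages these $p$ pairs. The average lies in $\mathcal C$. Since utilities are nonnegative, $f_j(\alpha)\geq M_j(\alpha)/p$ for every private $j$.

Consider a term in \eqref{eq:W} with $t<1$. Write $(s,f)$ for the pair at $\alpha'$, and let $\alpha''=(\alpha-ts)/(1-t)$. The term equals $tf_j+(1-t)v_j(\alpha'')$, and $\alpha''_{-j}\geq\alpha_{-j}\geq s_{-j}$. If $j$ is public, then $\alpha'=\alpha$ and $\alpha''_j=s_j$. Hence $v_j(\alpha'')\leq v_j(s)\leq f_j$, and the term is at most $f_j(\alpha)$. If $j$ is private, then
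\[
tf_j+(1-t)v_j(\alpha'')\leq tM_j(s_j,\alpha_{-j})+(1-t)M_j(\alpha''_j,\alpha_{-j})\leq M_j(\alpha)\leq pf_j(\alpha),
\]
where we used $ts_j+(1-t)\alpha''_j=\alpha_j$. For $t=1$, we have $s\leq\alpha$, and the same bounds hold. Lemma~\ref{lem:impl} gives the claim.

3) Consider a virtual game in which $j$ invests multiples of $h_j=\bar b_j/K^2$, and its budget is rounded down to such a multiple. This game is finite, so backward induction and Nash's theorem give a subgame-perfect equilibrium in randomized strategies.

We map each real investment to a virtual one by rounding its coordinates up. If the result exceeds the remaining virtual budget, we lower it on the grid so that it exhausts that budget. The virtual budget then never exceeds the real one, and virtually affordable grid investments are mapped to themselves. Rounding moves the investments of $j$ by at most $nKh_j$ in total. Lowering occurs only when the virtual budget is exhausted, and so it totals at most $(nK+1)h_j$.

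The protocol plays the virtual equilibrium at the virtual history. From any history, a real deviation by $j$ induces a virtual deviation whose total utility differs by at most $n(2nK+1)h_j$. The virtual deviation is not profitable, which proves the claim.
\end{Proof}

\section{Impossibility Results for Three or More Influencers}\label{sec:imposs}

\subsection{A Family of Instances}

Let $g(c)=c/(1+c)$. For $j=1,2$, we choose $a_j\in(0,1]$, a weight $0<\kappa_j<g'(a_j)$, and a cap $\bar b_j\geq a_j$. We set $\gamma=\min_j\{g'(a_j)-\kappa_j\}\in(0,1)$ and fix an integer $N\geq2$. An individual $i$ is \textit{loyal} to $j$ if $x_{ij}=1$. Every campaign has the same audience:
\begin{itemize}
\item one \textit{leader} of weight $1$, loyal to influencer 3;
\item \textit{crowd 1}, with $N_1=N^2$ individuals of weight $\kappa_1$, loyal to influencer 2;
\item \textit{crowd 2}, with $N_2=N^4$ individuals of weight $\kappa_2$, loyal to influencer 1.
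\end{itemize}
Thus, crowd $j$ is the one that influencer $j$ can win over. We only consider rate vectors in which influencers $3,\dots,m$ have rate $0$. If influencer $j\in\{1,2\}$ is public, its rate is $a_j$. We write $\alpha^*=(a_1,a_2,0,\dots,0)$.

Let $\rho$ be the multiple of these weights that sums to $n$. To realize it by a network, choose a duration $T>0$ with $e^{-T}<\min_i\rho_i$, and set
\[
\pi_i=\frac{\rho_i-e^{-T}}{n(1-e^{-T})},\qquad L=I-\mathbf 1\pi^\top.
\]
Then $L$ is a Laplacian, $e^{-LT}=e^{-T}I+(1-e^{-T})\mathbf 1\pi^\top$, and $\mathbf 1^\top e^{-LT}=\rho$.

We measure utilities with the weights as listed. This divides them by a constant that is at least $1$, so it does not increase errors. The \textit{gain} of an influencer is its utility minus the utility it would have if nobody invested. We denote its expected gain per campaign under a protocol by $G_j(\alpha)$.

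\subsection{Looking Broke and Being Broke}

We first show that an influencer without an active rival must spend almost everything on the leader.

\begin{lemma}\label{lem:lone}
Suppose that, after some history, only influencer $\ell\in\{1,2\}$ can have money left, in an amount $R\leq a_\ell K$. Suppose also that it cannot increase its expected total utility by more than $\epsilon K$ from then on. Let $J$ be a fixed set of $K-\Lambda$ remaining campaigns, and let $Z$ be $R$ minus its total investment in the leader during $J$. Then $\E Z\leq(\epsilon K+2\Lambda)/\gamma$.
\end{lemma}
\begin{Proof}
Let $r=R/K\leq a_\ell$. Investing $r$ in the leader throughout $J$ gains $(K-\Lambda)g(r)$. Under the strategy actually used, let $c_k$ be the investment in the leader. The leader contributes at most $\Lambda$ outside $J$, and the crowds contribute at most $\kappa_\ell Z$. By concavity of $g$, the total gain is at most
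\[
\sum_{k\in J}g(c_k)+\Lambda+\kappa_\ell Z\leq(K-\Lambda)g(r)+g'(r)(\Lambda r-Z)+\Lambda+\kappa_\ell Z\leq(K-\Lambda)g(r)+2\Lambda-\gamma Z.
\]
Comparing the two strategies in expectation proves the claim.
\end{Proof}

The next lemma is the main step. It applies to every protocol, whatever punishments the protocol prescribes.

\begin{lemma}\label{lem:claims}
Let $K\geq N^3$ and $\xi=(2\epsilon+8/N)/\gamma$.
\begin{enumerate}
\item If $j\in\{1,2\}$ is private and the Nash error is at most $\epsilon$, then $G_j(\alpha^*)\geq\kappa_ja_j-\xi$.
\item If the perfect error is at most $\epsilon$, then $G_2(\alpha^*)\geq\kappa_2a_2-\xi$, even when all budgets are public.
\end{enumerate}
\end{lemma}
\begin{Proof}
A \textit{raid} of length $\Lambda$ by $j$ invests $y=a_jK/(\Lambda N_j)$ in each member of crowd $j$ for $\Lambda$ campaigns. It uses the whole budget $a_jK$. In both raids below, $y\leq a_j/N$, so the cap is respected. If no rival invests in the crowds, the raid gains
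\begin{align}\label{eq:raid}
\frac{\kappa_ja_jK}{1+y}\geq\Big(\kappa_ja_j-\frac1N\Big)K.
\end{align}

1) Let $\Lambda=\lceil K/N\rceil\leq2K/N$, and let $J$ consist of the first $K-\Lambda$ campaigns. At $\alpha^*$, let $j$ follow the strategy of rate $0$ during $J$ and raid afterwards. Play during $J$ has the same distribution as when $j$ really has rate $0$. At that rate vector, Lemma~\ref{lem:lone} applies to the rival $\ell=3-j$ from the empty history. The variable $Z$ is determined by play during $J$, so $\E Z\leq(\epsilon+4/N)K/\gamma$ under the deviation as well.

However the rival reacts to the raid, it invests at most $Z$ in the crowds over the whole game. Each such unit costs $j$ at most one unit of utility. Investments in the leader cost $j$ nothing, since $j$ has no share there. The deviation improves on the protocol by at most $\epsilon$ per campaign, so \eqref{eq:raid} gives
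\[
G_j(\alpha^*)+\epsilon\geq\kappa_ja_j-\frac1N-\frac{\epsilon+4/N}{\gamma}.
\]

2) Let $\Lambda=\lceil K/N^3\rceil\leq2K/N^3$, and let influencer 2 raid in the first $\Lambda$ campaigns. During the raid, it loses at most $\Lambda N_1\leq2K/N$ on crowd 1. An investment $z$ by influencer 1 in a member of crowd 2 lowers the raider's share from $y/(1+y)$ to $y/(1+y+z)$, a loss of at most $yz$. These losses total at most $ya_1K\leq K/N$.

After the raid, influencer 2 has no money. Since the perfect error is at most $\epsilon$, Lemma~\ref{lem:lone} applies at every history that can result, with $J$ the set of all remaining campaigns. The later losses of influencer 2 are at most $Z$. Hence
\[
G_2(\alpha^*)+\epsilon\geq\kappa_2a_2-\frac4N-\frac{\epsilon+4/N}{\gamma}.
\]
Both claims follow because $\gamma\leq1$.
\end{Proof}

\subsection{Separation From the Offline Equilibrium}

\begin{theorem}\label{thm:sep}
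Let $m\geq3$ and $1<\lambda<2$. There are parameters $a_j,\kappa_j,N$ and a constant $\epsilon_0>0$ such that the following holds for all caps $\bar b_j\geq a_j$ and all $K\geq N^3$. The offline equilibrium at $\alpha^*$ gives influencer 2 a gain $G_2^{\rm off}>0$ per campaign that does not depend on $K$. Moreover, $G_2(\alpha^*)\geq\lambda G_2^{\rm off}$ under every protocol with perfect error at most $\epsilon_0$. If influencer 2 is private, the same is true of every protocol with Nash error at most $\epsilon_0$.
\end{theorem}
\begin{Proof}
For a small $h>0$, let $a_1=h$ and $a_2=2h+2h^2$. Then $1+a_2>(1+a_1)^2$, so we can choose $\kappa_1$ with $1/(1+a_2)<\kappa_1<g'(a_1)$. Put $y=a_1/N^2$, and take $N$ large enough that $\kappa_1/(1+y)^2\geq1/(1+a_2)$.

Suppose that, in every campaign, influencer 1 invests $y$ in each member of crowd 1 and influencer 2 invests $a_2$ in the leader. The marginal utilities are then as follows.
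\begin{center}
\begin{tabular}{l|c|c|c}
 & leader & crowd 1 & crowd 2\\ \hline
influencer 1 & $1/(1+a_2)$ & $\kappa_1/(1+y)^2$ & $0$\\
influencer 2 & $g'(a_2)$ & $\kappa_1y/(1+y)^2$ & $\kappa_2$
\end{tabular}
\end{center}
Since $y\leq1/4\leq g'(a_2)$, each influencer spends its whole budget where its marginal utility is highest. By concavity, this is an offline equilibrium, and by Lemma~\ref{lem:offline},
\[
G_2^{\rm off}=g(a_2)-\frac{\kappa_1a_1}{1+y}\leq\frac{a_2-a_1}{1+a_2}.
\]
This gain is positive because $\kappa_1a_1<g(a_1)<g(a_2)$.

As $h\to0$, the ratio of $a_2g'(a_2)$ to $(a_2-a_1)/(1+a_2)$ tends to $2$. We may therefore fix $h$, and then $\kappa_2<g'(a_2)$, such that $\kappa_2a_2>\lambda(a_2-a_1)/(1+a_2)$. Lemma~\ref{lem:claims} proves both assertions once $N$ is large and $\epsilon_0$ is small.
\end{Proof}

\subsection{Nonexistence of Equilibria}

We now show that the two lower bounds $\kappa_1a_1$ and $\kappa_2a_2$ can be incompatible.

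\begin{theorem}\label{thm:none}
Let $m\geq3$, and take
\[
a_1=\bar b_1=\tfrac19,\qquad a_2=\bar b_2=\tfrac14,\qquad\kappa_1=0.805,\qquad\kappa_2=0.635,\qquad N=10^7.
\]
Let $K\geq N^3$. If influencers 1 and 2 are private, every protocol has Nash error greater than $10^{-6}$. If influencer 1 is private, every protocol has perfect error greater than $10^{-6}$.
\end{theorem}
\begin{Proof}
Here $g'(a_1)=0.81$ and $g'(a_2)=0.64$, so $\gamma=0.005$. For $\epsilon=10^{-6}$, we have $\xi<0.001$. Suppose that a protocol violates one of the claims. The perfect error is at least the Nash error, so in either case Lemma~\ref{lem:claims} gives $G_j(\alpha^*)\geq\kappa_ja_j-0.001$ for both $j=1$ and $j=2$. Hence
\begin{align}\label{eq:demand}
4G_1(\alpha^*)+G_2(\alpha^*)\geq\frac{4\times0.805}{9}+\frac{0.635}{4}-0.005>0.511.
\end{align}

Now consider any feasible play, and let $c_j(k)\in[0,a_j]$ be the investments in the leader. The crowds only transfer utility between influencers 1 and 2. The net transfer to influencer 1 is at most $\kappa_1\sum_k(a_1-c_1(k))$. Therefore, $4G_1(\alpha^*)+G_2(\alpha^*)$ is at most the maximum of
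\[
\psi(c_1,c_2)=\frac{4c_1+c_2}{1+c_1+c_2}+3\kappa_1\Big(\frac19-c_1\Big)
\]
over $[0,\frac19]\times[0,\frac14]$. We have $\partial\psi/\partial c_2=(1-3c_1)/(1+c_1+c_2)^2>0$. At $c_2=\frac14$,
\[
\frac{\partial\psi}{\partial c_1}=\frac{4+3c_2}{(1+c_1+c_2)^2}-3\kappa_1\geq\frac{19}{4}\Big(\frac{36}{49}\Big)^2-2.415>0.
\]
The maximum is thus $\psi(\frac19,\frac14)=25/49<0.511$, which contradicts \eqref{eq:demand}.
\end{Proof}

We can now assemble the classification.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:main}:} Theorem~\ref{thm:two} gives the column $m=2$, and Theorem~\ref{thm:exist} gives the attainable cases for $m\geq3$. For the other cases, we choose the $p$ private influencers to include those required in Theorems~\ref{thm:sep} and~\ref{thm:none}. Theorem~\ref{thm:none} excludes (a) for $p\geq2$ and (c) for $p\geq1$. Theorem~\ref{thm:sep} excludes (b) for $p\geq1$ and (d) for every $p$.\,$\blacksquare$\medskip

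The proof of Theorem~\ref{thm:none} uses the caps. With one more influencer and three private budgets, they are not needed.

\begin{theorem}\label{thm:nocap}
Let $m\geq4$, and let influencers 1, 2, and 3 be private. There are a network, an audience, and constants $\epsilon_0>0$ and $K_0$ such that the following holds when the other influencers have rate $0$. For all caps of at least $1/9$, and also without caps, every protocol has Nash error greater than $\epsilon_0$ for all $K\geq K_0$.
\end{theorem}
\begin{Proof}
Let $a=1/9$ and $\kappa=0.805$. The leader is now loyal to influencer 4. For $j=1,2,3$, crowd $j$ has $N^2$ individuals of weight $\kappa$, whose opinions are split equally between the two influencers in $\{1,2,3\}\setminus\{j\}$. Suppose that a protocol has Nash error at most $\epsilon$ for some $K\geq N^3$. Define $\xi$, $\Lambda$, and $J$ as in the first part of Lemma~\ref{lem:claims}, with $\gamma=0.005$.

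Consider the rate vector at which $j$ has rate $0$ and the other two have rate $a$. A lone influencer still gains at most $\kappa$ per unit invested in the crowds. Hence, the proofs of Lemma~\ref{lem:lone} and of the first part of Lemma~\ref{lem:claims} apply to this pair, and its joint gain is at least $2\kappa a-2\xi$ per campaign.

Let $c_k$ be the pair's joint investment in the leader, and let $Z=2aK-\sum_{k\in J}c_k$. On the crowds, the pair gains only what $j$ loses, which is at most $\kappa Z/2$. The tangent to $g$ at $2a$ has a nonnegative intercept, so the pair's total gain is at most
\[
\sum_{k\in J}g(c_k)+\Lambda+\frac\kappa2Z\leq Kg(2a)+\Lambda-\Big(g'(2a)-\frac\kappa2\Big)Z.
\]
We have $g(2a)-2\kappa a<0.003$ and $g'(2a)-\kappa/2>0.26$. For large $N$ and small $\epsilon$, it follows that $\E Z\leq0.012K$.

Now let all three have rate $a$. Influencer $j$ can follow the strategy of rate $0$ during $J$ and then raid. The pair invests at most $Z$ in the crowds. Each unit costs $j$ at most $\kappa/2$, because its share never exceeds $1/2$. By \eqref{eq:raid},
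\[
G_j\geq\kappa a-\frac1N-0.012\,\frac\kappa2-\epsilon>0.084,\qquad j=1,2,3,
\]
for large $N$ and small $\epsilon$. However, only the leader contributes to $G_1+G_2+G_3$. By Jensen's inequality, this sum is at most $g(3a)=1/4<3\times0.084$, a contradiction.
\end{Proof}

\begin{remark}
The bounds on the Nash error remain valid if the influencers can exchange messages, directly or through a central authority that does not know the private rates. The deviating influencer simply sends the messages of rate $0$ during $J$. In particular, these bounds cover every algorithm for the partial information setting of \cite{BEB}, in which a central authority broadcasts the sum of the dual variables.
\end{remark}

\begin{remark}
Zero budgets are only a convenience. If rate $0$ is replaced everywhere by a small $\zeta>0$, an influencer that imitates this rate raids with $(a_j-\zeta)K$. By the Lipschitz bound, every estimate on a protocol changes by $\mathcal O(\zeta)$ per campaign. The limit argument in Lemma~\ref{lem:offline} shows that $w$ is continuous in the rates. The impossibility results therefore persist for small $\zeta$.
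\end{remark}

\section{Numerical Results}\label{sec:num}

The separation from the offline game already occurs in a small network, as the following calculation shows. We take $m=3$, $p=0$, and the audience of Section~\ref{sec:imposs} with $N_1=1$ and $N_2=20$, so that $n=22$. Let
\[
a_1=\bar b_1=0.02,\qquad a_2=\bar b_2=0.1,\qquad\kappa_1=0.95,\qquad\kappa_2=0.82,
\]
and let $K$ be any multiple of $10$. Since $0.95/1.02^2>1/1.1$ and $1/1.1^2>0.82$, the profile in the proof of Theorem~\ref{thm:sep} is an offline equilibrium. It gives
\[
G_2^{\rm off}=\frac1{11}-\frac{0.95}{51}<0.0723.
\]

Now consider a protocol with perfect error at most $\epsilon$, and let influencer 2 raid in the first $K/10$ campaigns, with $y=0.05$. Unopposed, the raid gains $0.082K/1.05>0.07809K$. Investments by influencer 1 in crowd 2 reduce this by at most $\kappa_2ya_1K=0.00082K$.

During the raid, the cap lets influencer 1 invest at most $0.002K$ in crowd 1. Afterwards, it is optimal for influencer 1 to give the leader all its money, up to $0.018K$. Each unit diverted from there to crowd 1 costs it at least $g'(0.02)-0.95>0.011$. Its budget is $0.02K$, so its expected investment in crowd 1 over the whole game is at most $(0.002+\epsilon/0.011)K$. It follows that
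\[
G_2(\alpha^*)\geq0.07809-0.00082-0.95\Big(0.002+\frac{\epsilon}{0.011}\Big)-\epsilon\geq0.0753-90\epsilon.
\]
Thus, every protocol with a sufficiently small perfect error gives influencer 2 a gain more than 4\% above the offline prediction, however long the horizon is.

\section{Conclusion and Future Directions}

We have classified the closed-loop equilibrium guarantees of the online influence maximization game by the number of influencers and the number of private budgets. With two influencers, the offline game predicts the long-run utilities, and budgets need not be disclosed. With three or more, the offline prediction can fail in every subgame-perfect equilibrium. One private budget can rule out approximate subgame perfection, and two can rule out approximate Nash equilibrium.

Several questions remain open. Our nonexistence bounds are small, while our general upper bound is a factor $p$, so the best achievable approximation with private budgets is unknown. The exact thresholds in the absence of caps are also unknown. Finally, our protocols for $m\geq3$ observe each rival's investments, and the approximately perfect one is not computationally efficient. It would be useful to know whether one private budget can still be accommodated when only aggregate spending is observed.

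\begin{thebibliography}{99}
\bibitem{BEB} M. Bastopcu, S. R. Etesami, and T. Ba\c{s}ar. Online and offline dynamic influence maximization games over social networks. arXiv:2309.14317, 2023.
\bibitem{degroot} M. H. DeGroot. Reaching a consensus. \emph{Journal of the American Statistical Association}, 69(345):118--121, 1974.
\bibitem{varma18} V. S. Varma, I.-C. Mor\u{a}rescu, S. Lasaulce, and S. Martin. Marketing resource allocation in duopolies over social networks. \emph{IEEE Control Systems Letters}, 2(4):593--598, 2018.
\bibitem{varma19} V. S. Varma, S. Lasaulce, J. Mounthanyvong, and I.-C. Mor\u{a}rescu. Allocating marketing resources over social networks: A long-term analysis. \emph{IEEE Control Systems Letters}, 3(4):1002--1007, 2019.
\bibitem{etesami} S. R. Etesami. Open-loop equilibrium strategies for dynamic influence maximization game over social networks. arXiv:2107.05138, 2021.
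\bibitem{anbarci} N. Anbarci, K. Cingiz, and M. S. Ismail. Proportional resource allocation in dynamic $n$-player Blotto games. arXiv:2010.05087, 2020.
\bibitem{basar} T. Ba\c{s}ar and G. J. Olsder. \emph{Dynamic Noncooperative Game Theory}. SIAM, 1998.
\bibitem{FT} D. Fudenberg and J. Tirole. The fat-cat effect, the puppy-dog ploy, and the lean and hungry look. \emph{American Economic Review}, 74(2):361--366, 1984.
\bibitem{chandan} R. Chandan, K. Paarporn, and J. R. Marden. When showing your hand pays off: Announcing strategic intentions in Colonel Blotto games. arXiv:2002.11648, 2020.
\bibitem{BG} S. R. Balseiro and Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. \emph{Management Science}, 65(9):3952--3968, 2019.
\bibitem{BLM} S. Balseiro, H. Lu, and V. Mirrokni. Dual mirror descent for online allocation problems. In \emph{International Conference on Machine Learning}, 2020.
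\bibitem{FKKMT} G. Fikioris, R. Kleinberg, Y. Kolumbus, Y. Mansour, and \'E. Tardos. Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916, 2026.
\bibitem{FST1} G. Fikioris, B. Sivan, and \'E. Tardos. Learning vs.\ optimizing bidders in budgeted auctions. arXiv:2604.08517, 2026.
\bibitem{FST2} G. Fikioris, B. Sivan, and \'E. Tardos. Learning vs.\ optimizing players in budgeted games. arXiv:2611.05580, 2026.
\bibitem{BT} R. I. Brafman and M. Tennenholtz. Efficient learning equilibrium. \emph{Artificial Intelligence}, 159:27--47, 2004.
\bibitem{HL} J. H\"orner and S. Lovo. Belief-free equilibria in games with incomplete information. \emph{Econometrica}, 77(2):453--487, 2009.
\bibitem{shalev} J. Shalev. Nonzero-sum two-person repeated games with incomplete information and known-own payoffs. \emph{Games and Economic Behavior}, 7(2):246--259, 1994.
\bibitem{koren} G. Koren. Two-person repeated games where players know their own payoffs. Working paper, Courant Institute, 1992.
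\bibitem{radner} R. Radner. Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives. \emph{Journal of Economic Theory}, 22(2):136--154, 1980.
\bibitem{rosen} J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33(3):520--534, 1965.
\end{thebibliography}

\end{document}
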